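# Tails of the Shadow Density in Riemannian Manifold Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow manifold Hamiltonian Monte Carlo (SMHMC) samples the shadow density of the generalized leapfrog integrator and reweights the output. We ask for which metrics this density exists and can be reweighted. Both questions turn on the sign of a quartic form in the momentum that depends on the metric alone. We prove that the shadow density has infinite mass for every non-constant metric that is bounded below, whatever the target and step size, and we find the sharp growth exponent 4/7 for this phenomenon. The standard tail correction restores integrability. However, for every non-constant Hessian metric, and several other classes, it leaves weights with no moment above one. For Bayesian logistic regression, $n$ iterations of an ergodic SMHMC chain with step size $h$ have effective sample size $\exp\{(C+o(1))\sqrt{\log n}/h\}$, with $C$ explicit. We also exhibit a curved metric that escapes both obstructions, and give a correction with bounded weights for all metrics.

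## 1 Introduction

Shadow Hamiltonian Monte Carlo originates with Izaguirre & Hampton (2004). A symplectic integrator nearly conserves a modified energy, so targeting that energy raises the acceptance rate, and importance weights remove the resulting bias. Radivojević & Akhmatskaya (2019) developed the method for Bayesian inference. Van der Heide et al. (2021) combined it with the Riemannian sampler of Girolami & Calderhead (2011) to obtain SMHMC.

The usual justification for reweighting is that the true and shadow energies differ by $O(h^2)$ at each point. Van der Heide et al. warn that the shadow density may fail to be integrable, and propose taking the maximum of the two energies to control the tails and the importance sampling step. They do not determine when integrability fails, or what the maximum does to the weights.

Later theory for Riemannian samplers treats invariance (Lelièvre et al., 2023) and geometric ergodicity (Brofos et al., 2023). General guarantees for importance sampling typically assume bounded weights (Franks & Vihola, 2020) or a moment above one (Deligiannidis et al., 2024). Bou-Rabee & Sanz-Serna (2018) noted that shadow methods lack mathematical analysis, and we know of no work that checks these assumptions for a position-dependent metric. We show that they fail, and that in the most common settings any variation of the metric is enough to make them fail.

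**Contributions.** We prove the following.

I. The fourth-order shadow density is improper for every non-constant metric with $\|G^{-1}(\theta)\|=o(|\theta|^{4/7})$. The exponent is sharp in every dimension.

II. With the tail correction, the effective sample size grows more slowly than any power of $n$ once the quartic form takes a positive value. Under boundedness conditions we find its exact logarithmic asymptotics. This holds for the non-reversible chain itself, with no assumption on its mixing rate.

III. A positive value occurs for every non-constant Hessian, conformal or periodic metric, for every non-constant planar metric of bounded condition number, and in all three test problems of van der Heide et al. There are exceptional metrics for which it does not.

IV. A two-sided correction gives a linear effective sample size. Under the same boundedness conditions, it changes acceptance rates by only $O(e^{-c'/h})$.

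## 2 Shadow Manifold Hamiltonian Monte Carlo

### 2.1 The Basic Setup

Let $\pi_\theta\propto e^{-U}$ be a probability density on $\mathbb R^d$ and let $G$ be a Riemannian metric, with $U$ and $G$ smooth. Write $A=G^{-1}$, $\langle p,p'\rangle_\theta=p^\top A(\theta)p'$, and
$$H=V+K,\qquad V=U+\tfrac12\log\det G,\qquad K=\tfrac12|p|_\theta^2,\qquad \pi_H\propto e^{-H}.$$
Theorem 1 of van der Heide et al. (2021) gives the fourth-order shadow Hamiltonian of the generalized leapfrog integrator as $\mathcal H^{[4]}=H+\Delta$, where $\Delta=h^2S/12$ and
$$S=\sum_{i,j}\Big(H_{\theta_i\theta_j}H_{p_i}H_{p_j}-\tfrac12H_{p_ip_j}H_{\theta_i}H_{\theta_j}+H_{\theta_ip_j}H_{p_i}H_{\theta_j}\Big).\tag{1}$$
For a constant $c$, the corrected Hamiltonian, its density and the importance weight are
$$\mathcal H=\max\{\mathcal H^{[4]}+c,\,H\},\qquad \nu\propto e^{-\mathcal H},\qquad w=e^{\mathcal H-H}.\tag{2}$$

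One iteration of SMHMC applies two Markov kernels. The refreshment $R$ proposes $p'=\rho p+\sqrt{1-\rho^2}\,\eta$, with $\eta\sim\mathcal N(0,G(\theta))$ and fixed $\rho\in[0,1)$. It accepts with the Metropolis probability $\min\{1,w(\theta,p)/w(\theta,p')\}$.

The second kernel $M$ is the Metropolized leapfrog move. Our result on the chain needs only that $M$ preserves $\nu$. It therefore covers random trajectory lengths, and any implicit solver equipped with the reversibility check of Lelièvre et al. (2023).

For output $z_i=(\theta_i,p_i)$ and $w_i=w(z_i)$, the estimator and the importance sampling effective sample size (Kong et al., 1994) are
$$\mathrm I_n(\varphi)=\frac{\sum_{i=1}^nw_i\varphi(\theta_i)}{\sum_{i=1}^nw_i},\qquad \mathrm{ESS}_n=\frac{(\sum_{i=1}^nw_i)^2}{\sum_{i=1}^nw_i^2}.$$

### 2.2 The Quartic Term

Let $\nabla$ denote the gradient in $\theta$, and let $X=(Ap)\cdot\nabla$ act with $p$ held fixed. The first and third terms of (1) sum to $X^2H$, so $S=X^2H-\frac12|\nabla H|_\theta^2$. Sorting by degree in $p$ gives $S=Q+S_2+S_0$, where
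$$Q=X^2K-\tfrac12|\nabla K|_\theta^2,\qquad S_2=X^2V-\langle\nabla K,\nabla V\rangle_\theta,\qquad S_0=-\tfrac12|\nabla V|_\theta^2.\tag{3}$$
The quartic form $Q$ does not involve the target. It is invariant under linear changes of coordinates and vanishes when $G$ is constant. In one dimension, with $A=a(\theta)$,
$$Q=\tfrac18\,a\,(4aa''+3a'^2)\,p^4.\tag{4}$$

We also need $Q$ in terms of the velocity $v=Ap$. Put $L(\theta,v)=\frac12v^\top Gv$, $f=\nabla L$ and $r=(\partial_vG)v$, where $\partial_v=v\cdot\nabla$ and $v$ is held fixed. Then $\nabla K=-f$, $XK=-\partial_vL$ and $Xv=-Ar$. The gradient of $\partial_vL$ in $v$ is $f+r$. Hence
$$Q=-\partial_v^2L+|r|_\theta^2+\langle r,f\rangle_\theta-\tfrac12|f|_\theta^2.\tag{5}$$
Finally, set
$$q(\theta)=\max_{|p|_\theta=1}Q(\theta,p),\qquad q_*=\sup_\theta q(\theta).$$

## 3 Tails of the Shadow Density

The proofs for this section are in the supplementary material.

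### 3.1 Integrability

Formula (4) shows that $Q$ can have either sign locally. The first theorem says that, unless $G^{-1}$ grows, only a constant metric has $Q\ge0$ everywhere.

**Theorem 1.** *Let $G$ be non-constant, with $\|G^{-1}(\theta)\|=o(|\theta|^{4/7})$ as $|\theta|\to\infty$. Then $Q$ takes a negative value. For every target and every $h>0$,*
$$\int_{\mathbb R^d}e^{-\mathcal H^{[4]}(\theta,p)}\,dp=\infty$$
*for all $\theta$ in a non-empty open set.*

*Conversely, in every dimension there are a non-constant metric with $\|G^{-1}(\theta)\|=O(|\theta|^{4/7})$ and a target for which $e^{-\mathcal H^{[4]}}$ is integrable for every $h$.*

The hypothesis holds whenever $G$ is bounded below. This includes every Fisher metric augmented by a Gaussian prior, and the SoftAbs metric of Betancourt (2013).

Higher-order shadows do not remove the difficulty. Let $\mathcal H^{[2k]}$ be the modified Hamiltonian of the integrator, truncated after the term in $h^{2k-2}$.

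**Corollary 2.** *Let $G$ satisfy the hypothesis of Theorem 1, and fix a target and $k\ge2$. For all but at most $k-2$ step sizes, either $e^{-\mathcal H^{[2k]}}$ is not integrable, or its weights $e^{\mathcal H^{[2k]}-H}$ have no moment above one.*

### 3.2 Effective Sample Size

The correction (2) removes the divergence where $Q<0$. Where $Q>0$, it leaves momentum tails of order $e^{-h^2Q/12}$, which are far lighter than the Gaussian tails of $\pi_H$. For $q(\theta)>0$ and $q_*>0$, define
$$\kappa(\theta)=\frac1h\sqrt{\frac3{q(\theta)}},\qquad \kappa=\frac1h\sqrt{\frac3{q_*}},$$
with $\kappa=0$ if $q_*=\infty$. Matching bounds will use the following condition.

**(B)** The matrices $G$, $G^{-1}$ and $\nabla^2U$ and the first two derivatives of $G$ are bounded, and $\int e^{-\beta U}<\infty$ for all $\beta>0$.

**Theorem 3.** *Suppose $q_*>0$, and fix any $h>0$, $c\in\mathbb R$ and $\rho\in[0,1)$. Then $\int w^{1+\varepsilon}d\nu=\infty$ for every $\varepsilon>0$. If the stationary chain is ergodic and $z_0$ has a density, then for every $\varepsilon>0$:*

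*(a) With probability tending to one, $\mathrm{ESS}_n\le\exp\{(2\kappa+\varepsilon)\sqrt{\log n}\}$.*

*(b) Under (B),*
$$\frac{\log\mathrm{ESS}_n}{\sqrt{\log n}}\longrightarrow\frac1h\sqrt{\frac{12}{q_*}}\qquad\text{in probability.}$$

*(c) Let $\varphi$ be continuous and $\pi_\theta$-integrable, and let $\theta^\circ$ satisfy $q(\theta^\circ)>0$ and $\varphi(\theta^\circ)\ne\mathbb E_\pi\varphi$. With probability tending to one,*
$$\max_{n\le m\le2n}|\mathrm I_m(\varphi)-\mathbb E_\pi\varphi|\ge\exp\{-(\kappa(\theta^\circ)+\varepsilon)\sqrt{\log n}\}.$$

The set $\{q>0\}$ is open, so (c) applies to every integrable coordinate function. Estimates of posterior means therefore satisfy $\limsup_n n^\gamma|\mathrm I_n-\mathbb E_\pi\varphi|=\infty$ almost surely, for every $\gamma>0$.

For a constant metric satisfying (B), by contrast, $|S|\le C(1+H-\inf H)$. For small $h$, the shadow density then exists and its weights have finite variance.

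### 3.3 Rigidity of the Metric

It remains to decide when $q_*>0$.

**Theorem 4.** *Let $G$ be non-constant. Then $q_*>0$ in each of the following cases.*

*(i) $G$ is the Hessian of a function on $\mathbb R^d$.*

*(ii) $G$ is a scalar function times a constant matrix.*

*(iii) $G$ is periodic with respect to a lattice of full rank.*

*(iv) $d=2$ and the condition number of $G$ is bounded.*

Case (i) needs no growth condition. It contains every metric $G_0+\sum_i\psi_i(x_i^\top\theta)x_ix_i^\top$, and hence the Fisher metrics of generalized linear models on $\mathbb R^d$ with any link function.

Some hypothesis on $G$ is necessary, as the next result shows.

**Proposition 5.** *(a) The planar metric $v^\top Gv=|v|^2+(\theta_1v_2-\theta_2v_1)^2$ has $Q\le0$.*

*(b) Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R$, and let $\Omega$ be the rotation through $\pi/3$. The Heisenberg metric*
$$|dx|^2+(dz+\Omega x\cdot dx)^2$$
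*has $Q\equiv0$. For $U=(1+|x|^4+z^2)^{1/4}$ and all small $h$, its uncorrected shadow density is integrable and the weights have finite variance.*

Thus in (b) the generalized leapfrog method integrates the geodesics of a curved space to fourth order. This depends on the coordinates: a rotation through $\pi/2$, for instance, also gives a Heisenberg metric, but with $Q\not\equiv0$.

### 3.4 A Two-Sided Correction

The bad weights come from states of very small probability, so they can be removed cheaply. For $b>\max\{c,0\}$, replace $\mathcal H$ by
$$\mathcal H_b=\min\{\mathcal H,\,H+b\}$$
in both Metropolis tests and in the weights. As in defensive importance sampling (Hesterberg, 1995), the sampled density changes together with the weights, so the estimator keeps its limit.

**Proposition 6.** *With $\mathcal H_b$, every run satisfies $\mathrm{ESS}_n\ge n/\cosh^2(b/2)$. Under (B), consider any Metropolis step that proposes by a volume-preserving involution. Its stationary acceptance rates under $\mathcal H$ and $\mathcal H_b$ differ by at most $Ce^{-c'/h}$, where $C,c'>0$ do not depend on $h$.*

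Up to sign flips, both steps of SMHMC have this form, the refreshment acting on $(\theta,p,\eta)$.

## 4 Test Problems

We now examine the three models of van der Heide et al. (2021). Each metric below is non-constant and bounded below, so Theorem 1 applies. We check that $q_*>0$ as well.

This does not contradict their experiments. The expression $\exp(2\kappa\sqrt{\log n})$ falls below $n$ only when $\log n>12/(q_*h^2)$, and runs of a few thousand samples need not reach that regime.

### 4.1 Banana-shaped Density

With their parameters, the prior-adapted Fisher metric is $G=I+25\,(1,2\theta_2)^\top(1,2\theta_2)$. It depends only on $\theta_2$. By (3), $Q(\theta,e_2)$ is given by (4) with $p=1$ and $a=A_{22}=26/(26+100\theta_2^2)$. This is positive for large $|\theta_2|$, where $a''>0$.

### 4.2 Bayesian Logistic Regression

Here $G=\nabla^2U=\alpha^{-1}I+\sum_i\sigma'(x_i^\top\theta)x_ix_i^\top$, where $\sigma$ is the logistic function. This Hessian metric is non-constant whenever some $x_i\neq0$, and (B) holds. The exact law in Theorem 3(b) therefore applies to every such dataset, for every prior variance and step size.

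### 4.3 Neal's Funnel Density

Write $\theta=(y,t)$ and $U=t^2/18+(d-1)t/2+e^{-t}|y|^2/2$. The SoftAbs metric is $G=F(\nabla^2U)$ with $F(x)=x\coth(\alpha x)$. Put $\lambda=e^{-t}$ and $\mu=1/9$. At $y=se_1$, the $(y_1,t)$ block of $\nabla^2U$ is
$$\begin{pmatrix}\lambda&-s\lambda\\-s\lambda&\mu+s^2\lambda/2\end{pmatrix}.$$
Define the divided differences $F_1=\frac{F(\lambda)-F(\mu)}{\lambda-\mu}$ and $F_2=\frac{F'(\lambda)-F_1}{\lambda-\mu}$. Expanding in $s$ gives
$$G_{11}=F(\lambda)+s^2\lambda^2F_2+O(s^4),\qquad G_{1t}=-s\lambda F_1+O(s^3).$$
At $y=0$ and $v=e_1$ we obtain $\partial_v^2L=\lambda^2F_2$, $r=-\lambda F_1e_t$ and $f=-\frac12\lambda F'(\lambda)e_t$. By (5),
$$\frac Q{\lambda^2}=-F_2+\frac{F_1^2+\frac12F_1F'(\lambda)-\frac18F'(\lambda)^2}{F(\mu)}\longrightarrow\frac{11}{8F(\mu)}\qquad(\lambda\to\infty).$$
Since $|p|_\theta^2=F(\lambda)\sim\lambda$, we get $q_*\ge11/(8F(1/9))>0$. These positive values occur in the throat of the funnel.

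## 5 Conclusion

A position-dependent metric adds a quartic term to the shadow Hamiltonian. Its negative values make the shadow density improper, and its positive values destroy the Monte Carlo rate. For the standard metrics considered here both signs occur, so the shadow should be clipped from both sides.

We have not decided whether $q_*>0$ for every non-constant metric bounded above and below when $d\ge3$. We have also assumed ergodicity in Theorem 3, and Proposition 6 controls the weights but not the mixing of the chain.

# Supplementary Material

Throughout, $C$ denotes a positive constant that may change from line to line. We twice use Glaeser's inequality: if $u\ge0$ on $\mathbb R^d$ and $\|\nabla^2u\|\le\Lambda$, then $|\nabla u|^2\le2\Lambda u$. It follows by applying Taylor's bound at $\theta-\nabla u/\Lambda$.

## A Proofs of Theorem 1 and Corollary 2

**Rigidity.** Suppose $Q\ge0$ everywhere. We show that $G$ is constant. Fix $p$ with $|p|=1$, solve $\dot\theta=A(\theta)p$ from an arbitrary point, and put $k(t)=K(\theta(t),p)>0$.

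Given $\varepsilon>0$, choose $C_\varepsilon>0$ with $\|A(\theta)\|\le\varepsilon(C_\varepsilon+|\theta|)^{4/7}$. Then
$$(C_\varepsilon+|\theta(t)|)^{3/7}\le(C_\varepsilon+|\theta(0)|)^{3/7}+\varepsilon|t|,$$
so the solution exists for all real $t$. Also $k^{3/4}\le\varepsilon^{3/4}(C_\varepsilon+|\theta|)^{3/7}$. As $\varepsilon$ is arbitrary, $k^{3/4}=o(|t|)$.

By Cauchy–Schwarz, $\dot k^2=\langle\nabla K,p\rangle_\theta^2\le2k|\nabla K|_\theta^2$. Hence (3) gives
$$\ddot k=Q+\tfrac12|\nabla K|_\theta^2\ge\frac{\dot k^2}{4k},\qquad\frac{d^2}{dt^2}k^{3/4}=\tfrac34k^{-1/4}\Big(\ddot k-\frac{\dot k^2}{4k}\Big)\ge0.$$
A convex function on $\mathbb R$ that is $o(|t|)$ is constant. Thus $\ddot k=0$, which forces $\nabla K=0$. The starting point and $p$ were arbitrary, so $G$ is constant.

For non-constant $G$, it follows that $Q\le-|p|^4/C$ on the product of an open set of positions and an open cone of momenta. The other terms of $\mathcal H^{[4]}$ have degree at most two in $p$. So $\mathcal H^{[4]}\to-\infty$ in that cone, and the integral diverges.

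**Sharpness.** For $d=1$, take $a=(1+\theta^2)^{2/7}$ and $V=(1+\theta^2)^{1/2}$, so that $e^{-U}=a^{-1/2}e^{-V}$ is integrable. We have $4aa''+3a'^2=\frac{16}7a^{1/4}(a^{7/4})''>0$, so $Q\ge0$. Moreover
$$S_2=\big(a^2V''+\tfrac12aa'V'\big)p^2\ge0,\qquad S_0\ge-a/2.$$
Hence $\int e^{-\mathcal H^{[4]}}dp\le\sqrt{2\pi/a}\,e^{-V+h^2a/24}$, which is integrable in $\theta$ for every $h$. Products give examples in all dimensions, because (1) is additive over independent coordinates. ∎

**Proof of Corollary 2.** The coefficients of the modified Hamiltonian are polynomials in the derivatives of $H$ (Hairer et al., 2006, Section IX.3). They are therefore polynomials in $p$, and only even powers of $h$ occur because the method is symmetric.

At a point where $Q\ne0$, the quartic part of $\mathcal H^{[2k]}$ is $h^2$ times a polynomial in $h^2$ of degree at most $k-2$, with constant term $Q/12$. It vanishes for at most $k-2$ positive values of $h$. For any other $h$, let $T$ be the part of $\mathcal H^{[2k]}$ of highest degree in $p$ that is not identically zero. Its degree is at least four.

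If $T$ takes a negative value, then $\int e^{-\mathcal H^{[2k]}}=\infty$ as above. Otherwise $T$ is positive on an open set times an open cone, and $\int e^{-H+\varepsilon(\mathcal H^{[2k]}-H)}=\infty$ for all $\varepsilon>0$. Up to normalization, this integral is the moment of order $1+\varepsilon$ of the weights. ∎

## B Proof of Theorem 3

We have $\int w^{1+\varepsilon}d\nu\ge C^{-1}\int e^{-H+\varepsilon(\Delta+c)}=\infty$, since $Q>0$ on an open set times an open cone.

For the remaining claims we may take $z_0\sim\nu$, because events of vanishing probability remain so under an absolutely continuous change of initial law. Since $\nu(w)<\infty$, the ergodic theorem gives
$$W_n:=\sum_{i=1}^nw_i=(\nu(w)+o(1))\,n\quad\text{almost surely.}\tag{6}$$

The main step is to show that the chain visits the large weights, however slowly it mixes. We bound a hitting probability by a symmetric Dirichlet form, an idea from the potential theory of non-reversible chains (Gaudillière & Landim, 2014).

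**Lemma 7.** *Let $q(\theta^\circ)>0$, let $B$ be a neighbourhood of $\theta^\circ$, and let $\kappa_2>\kappa(\theta^\circ)$. Put*
$$x_n=n\,e^{-\kappa_2\sqrt{\log n}},\qquad E_n=\{\theta\in B,\ w\ge x_n\}.$$
*The stationary chain visits $E_n$ during any given $n$ consecutive times with probability tending to one.*

*Proof.* Choose $\kappa_1\in(\kappa(\theta^\circ),\kappa_2)$, and shrink $B$ to a closed ball on which $q>0$ and $\kappa(\theta)<\kappa_1$. We use the coordinate $\xi=G^{-1/2}p$, and take $n$ large.

*Step 1: an energy bound.* Let $\tau\ge0$ be the hitting time of $E_n$. Put $\lambda=1-1/n$, $u(z)=\mathbb E_z\lambda^\tau$ and $P=RM$. On $E_n$ we have $u=1$, and elsewhere $u=\lambda Pu$. Thus $(1-u)(u-\lambda Pu)=0$, and
$$\tfrac12\mathbb E\big(u(z_1)-u(z_0)\big)^2=\nu\big(u(u-Pu)\big)\le\nu\big(u(u-\lambda Pu)\big)=\nu(u-\lambda Pu)\le\frac1n.\tag{7}$$
Let $g=Mu$, and let $z_0'$ be the state after the first refreshment. Jensen's inequality gives $\mathbb E(u(z_0)-g(z_0'))^2\le2/n$.

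Accepted refreshments from $(\theta,\xi)$ to $(\theta,\xi')$ have joint density
$$J(\theta,\xi,\xi')\propto\frac{e^{-U(\theta)}}{\max\{w(\theta,\xi),w(\theta,\xi')\}}\exp\Big(-\frac{|\xi|^2}2-\frac{|\xi'-\rho\xi|^2}{2(1-\rho^2)}\Big),$$
which is symmetric in $\xi$ and $\xi'$. Therefore
$$\int_B\mathcal E(\theta)\,d\theta\le\frac2n,\qquad\mathcal E(\theta):=\iint\big(u(\theta,\xi)-g(\theta,\xi')\big)^2J\,d\xi\,d\xi'.\tag{8}$$

*Step 2: a path of refreshments.* Define $s$ by $s^2/2=\kappa_1\sqrt{\log n}$, and put $\delta=s^{-4}$. Fix $\theta\in B$. All estimates below are uniform in $\theta$. We have
$$\max_{|\xi|=s}\Delta\ge\frac{h^2q(\theta)s^4}{12}-Cs^2=\frac{\kappa_1^2}{\kappa(\theta)^2}\log n-Cs^2.$$
So $w\ge ex_n$ somewhere on $|\xi|=s$. Let $\xi_*$ be a point of least norm with $w\ge ex_n$. Since $w(\theta,0)$ is bounded, $w(\theta,\xi_*)=ex_n$, and $w\le ex_n$ on $|\xi|\le|\xi_*|$.

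The function $\log w$ is $Cs^3$-Lipschitz on $|\xi|\le s+1$. Hence $w\ge x_n$ within distance $\delta$ of $\xi_*$, and $w\le e^2x_n$ on $|\xi|\le|\xi_*|+\delta$. The upper bound also holds on the unit ball, where $w$ is bounded.

Let $k=O(\log s)$ be the least positive even integer with $\rho^ks\le1$. For $0\le j<k$, let $D_j$ be the ball of radius $\delta$ about $\rho^j\xi_*$, and let $D_k$ be the unit ball. On $D_j\times D_{j+1}$ we have $|\xi|\le s+1$ and $|\xi'-\rho\xi|\le3$. On this set, and by symmetry on $D_{j+1}\times D_j$,
$$J\ge m_n:=\frac{e^{-(s+1)^2/2}}{Cx_n}.$$

Take independent points $\xi_j$ uniform on $D_j$. Since $u(\theta,\xi_0)=1$, suppressing $\theta$ we can write
$$1-u(\xi_k)=[u(\xi_0)-g(\xi_1)]+[g(\xi_1)-u(\xi_2)]+\dots+[g(\xi_{k-1})-u(\xi_k)].$$
Each bracket has second moment at most $C\delta^{-2d}\mathcal E(\theta)/m_n$. Thus
$$\int_{|\xi|\le1}(1-u(\theta,\xi))^2\,d\xi\le Ck^2\delta^{-2d}\,\mathcal E(\theta)/m_n.$$
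Put $D=B\times\{|\xi|\le1\}$, a set that does not depend on $n$. Integrating over $B$ and using (8),
$$\int_D(1-u)^2\,d\nu\le Ck^2s^{8d}\exp\big\{s-(\kappa_2-\kappa_1)\sqrt{\log n}\big\}\longrightarrow0,\tag{9}$$
because $s=O((\log n)^{1/4})$.

*Step 3: ergodicity.* Fix $j$. By (7) and stationarity, $u(z_j)-u(z_0)\to0$ in probability. By (9), $(1-u(z_0))\mathbf 1\{z_j\in D\}\to0$ in probability. Ergodicity ensures that almost surely some $z_j$ lies in $D$. Hence $\mathbb E\lambda^\tau=\nu(u)\to1$, and
$$\mathbb P(\tau\ge n)\le\frac{1-\mathbb E\lambda^\tau}{1-\lambda^n}\longrightarrow0.$$
Stationarity extends this to any $n$ consecutive times. ∎

**Part (a).** Choose $\theta^\circ$ and $\kappa_2$ with $\kappa(\theta^\circ)<\kappa_2<\kappa+\varepsilon/2$. By Lemma 7 and (6), with probability tending to one,
$$\mathrm{ESS}_n\le W_n^2/x_n^2\le Ce^{2\kappa_2\sqrt{\log n}}.$$

**Part (b).** Under (B), $q_*$ is finite and $\nabla^2V$ is bounded. Then $V\le V(\theta)+C$ on half of the unit ball about any $\theta$. Since $e^{-V}$ is integrable, $V$ is bounded below, and we normalize $\inf V=0$.

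Glaeser's inequality gives $|\nabla V|^2\le CV$. By (3), $Q\le4q_*K^2$, $|S_2|\le C(1+|\nabla V|)K$ and $S_0\le0$. Therefore
$$S\le4q_*H^2+C(1+H)^{3/2}.\tag{10}$$
It follows that $w>x$ implies $H\ge(\kappa-o(1))\sqrt{\log x}$ as $x\to\infty$. By (B) and Markov's inequality, $\pi_H(H>t)\le C_\beta e^{-(1-\beta)t}$ for every $\beta\in(0,1)$. So for each $\kappa_1\in(0,\kappa)$ and all $x\ge1$,
$$\pi_H(w>x)\le Ce^{-\kappa_1\sqrt{\log x}}.$$
As $d\nu=\nu(w)\,w^{-1}d\pi_H$, for large $y$ we get
$$\int\min\{w,y\}^2d\nu\le C\int\min\{w,y\}\,d\pi_H=C\int_0^y\pi_H(w>x)\,dx\le Cy\,e^{-\kappa_1\sqrt{\log y}}.$$

Take $y=ne^{-\kappa_0\sqrt{\log n}}$ with $0<\kappa_0<\kappa_1$. Then $\mathbb E\sum_{i=1}^n\min\{w_i,y\}^2=o(y^2)$. With probability tending to one this sum is below $y^2$. In that case every $w_i<y$, and so $\sum_iw_i^2<y^2$. By (6), $\mathrm{ESS}_n\ge C^{-1}e^{2\kappa_0\sqrt{\log n}}$. Letting $\kappa_0\uparrow\kappa$ and using (a) proves (b).

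**Part (c).** Choose $B$ on which $|\varphi-\mathbb E_\pi\varphi|\ge1/C$, and take $\kappa_2\in(\kappa(\theta^\circ),\kappa(\theta^\circ)+\varepsilon)$. Write $e_m=\mathrm I_m(\varphi)-\mathbb E_\pi\varphi$. With probability tending to one, $z_m\in E_n$ for some $m\in(n,2n]$. For that $m$,
$$|W_me_m-W_{m-1}e_{m-1}|=w_m|\varphi(\theta_m)-\mathbb E_\pi\varphi|\ge x_n/C.$$
Hence $\max\{|e_m|,|e_{m-1}|\}\ge x_n/(2CW_{2n})$, and (6) completes the proof. ∎

## C Proof of Theorem 4

In each case we assume $Q\le0$ everywhere and show that $G$ is constant.

**Case (i).** The tensor $\partial_kG_{ij}$ is fully symmetric, so $r=2f$. Then (5) reads
$$Q=-\partial_v^2L+\tfrac{11}2|f|_\theta^2.$$
For $v\ne0$, put $\ell(t)=L(\theta+tv,v)>0$. Cauchy–Schwarz gives $\ell'^2=(f\cdot v)^2\le2\ell|f|_\theta^2$, so
$$\ell''\ge\tfrac{11}2|f|_\theta^2\ge\tfrac{11}4\,\ell'^2/\ell.$$
Thus $(1/\ell)''=(2\ell'^2-\ell\ell'')/\ell^3\le0$. A positive concave function on $\mathbb R$ is constant. Hence $\ell''=0$, and so $f=0$ for all $\theta$ and $v$.

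**Case (ii).** After a linear change of coordinates, $A=a(\theta)I$. Where $\nabla a\neq0$, take $p=\nabla a/|\nabla a|$ in (3) to get
$$Q=\tfrac18a\big(4a\,p^\top\nabla^2a\,p+3|\nabla a|^2\big).$$
So $p^\top\nabla^2a\,p\le0$. This says that $|\nabla a|$ is non-decreasing along unit-speed steepest descent. Started where $\nabla a\ne0$, that curve exists for all positive times, and $a$ decreases at least linearly along it. This contradicts $a>0$.

**Case (iii).** We propagate a maximum along lines, in the manner of Bony (1969). Fix $v$ and put $u=\max_\theta L(\theta,v)-L(\cdot,v)\ge0$. The last three terms of (5) equal $|r+\frac12f|_\theta^2-\frac34|f|_\theta^2$. With Glaeser's inequality, this gives
$$\partial_v^2u\le\tfrac34|\nabla u|_\theta^2\le Cu.$$
Let $u(\theta^\circ)=0$ and $y(t)=u(\theta^\circ+tv)$. Then $y(0)=y'(0)=0$, so $0\le y(t)\le C\int_0^t(t-t')y(t')\,dt'$. By Gronwall's inequality, $y=0$ for $t\ge0$.

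For a dense set of $v$, this half-line is dense modulo the lattice, and so $v^\top Gv$ is constant. Hence $G$ is constant.

**Case (iv).** We show that a Gaussian average of $Q$ is a divergence plus a positive definite form in $\nabla G$. Sum over repeated indices, and define
$$g_{kij}=\partial_kG_{ij},\qquad \mu=\sqrt{\det G},\qquad N=A^{kl}A^{im}A^{jn}g_{kij}g_{lmn}.$$
Let $\bar Q(\theta)$ be the mean of $Q$ over $v\sim\mathcal N(0,A(\theta))$. Put $x=G_{12}/G_{11}$ and $y=\mu/G_{11}$, and define the vector fields
$$W^k=\mu\big(\tfrac12A^{kl}A^{ij}+A^{ki}A^{lj}\big)g_{lij},\qquad Z=\frac{(\partial_2x,\,-\partial_1x)}{y},\qquad Y=W+4Z.$$
We claim that every planar metric satisfies
$$\mu\bar Q+\operatorname{div}Y\ge\tfrac14\mu N,\qquad|Y\cdot\zeta|\le C\mu\sqrt N\,|\zeta|_\theta\quad\text{for all }\zeta,\tag{11}$$
with an absolute constant $C$.

Consider an upper triangular linear change of coordinates with positive diagonal. It sends $(x,y)$ to $(\lambda x+\lambda',\lambda y)$ for constants $\lambda>0$ and $\lambda'$, so it preserves the form $dx/y$. Hence $W$ and $Z$ transform as vector densities, $\mu$ as a density, and $\bar Q$ and $N$ as scalars. By Gram–Schmidt, it suffices to verify (11) at a point where $G=I$. The second inequality is then clear, since $Y$ is a fixed linear function of $g$.

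For the first, put
$$t_k=g_{kii},\qquad\delta_j=g_{kkj},\qquad N'=g_{kij}g_{ikj},\qquad D=\tfrac12\partial_k\partial_kG_{ii}+\partial_i\partial_jG_{ij}.$$
The formula for Gaussian fourth moments gives
$$\mathbb E\,\partial_v^2L=D,\qquad\mathbb E|r|^2=|\delta|^2+N+N',$$
$$\mathbb E\,r\cdot f=\tfrac12t\cdot\delta+N',\qquad\mathbb E|f|^2=\tfrac14|t|^2+\tfrac12N.$$
Using $\partial_k\mu=t_k/2$ and $\partial_kA^{ij}=-g_{kij}$, we also find
$$\operatorname{div}W=D+\tfrac14|t|^2-\tfrac12N-|\delta|^2-N'.$$
Substituting in (5),
$$\bar Q+\operatorname{div}W=\tfrac14N+N'+\tfrac12t\cdot\delta+\tfrac18|t|^2.$$

Now write
$$\partial_kG=\begin{pmatrix}\sigma_k+\alpha_k&\beta_k\\\beta_k&\sigma_k-\alpha_k\end{pmatrix},\qquad m=(\alpha_1+\beta_2,\ \beta_1-\alpha_2),\qquad E=|\alpha|^2+|\beta|^2.$$
Then $t=2\sigma$, $\delta=\sigma+m$, $N=2|\sigma|^2+2E$ and $N'=N-|\sigma-m|^2$. Also $\nabla x=\beta$ and $\nabla y=-\alpha$, so
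$$\operatorname{div}Z=\alpha_1\beta_2-\alpha_2\beta_1=\tfrac12(|m|^2-E).$$
Adding these contributions,
$$\bar Q+\operatorname{div}Y=3|\sigma|^2+3\sigma\cdot m+|m|^2+\tfrac12E=\big|m+\tfrac32\sigma\big|^2+\tfrac34|\sigma|^2+\tfrac12E\ge\tfrac14N.$$
This proves (11).

Since $\bar Q\le0$, we have $\operatorname{div}Y\ge\mu N/4$. Multiply by $\chi^2$, where $\chi$ is Lipschitz with compact support, and integrate by parts. The bound on $Y$ and Cauchy–Schwarz give
$$\int\chi^2\mu N\,d\theta\le C\int\mu|\nabla\chi|_\theta^2\,d\theta\le C\int|\nabla\chi|^2\,d\theta.$$
The last step holds because $\|\mu A\|$ is the square root of the condition number of $G$.

Take $\chi=1$ on $|\theta|\le T$, $\chi=2-\log|\theta|/\log T$ on $T\le|\theta|\le T^2$, and $\chi=0$ beyond. The last integral equals $2\pi/\log T$. Letting $T\to\infty$ gives $N\equiv0$. ∎

## D Proof of Proposition 5

**(a)** Here $\partial_vL\equiv0$, so its gradient in $v$, which is $f+r$, vanishes too. By (5), $Q=-\frac12|f|_\theta^2$.

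**(b)** First let $\Omega$ be the rotation through any angle $\psi$. Write $p=(\eta,\zeta)$ and $y=\eta-\zeta\Omega x$. Then $\det G=1$ and
$$K=\tfrac12(|y|^2+\zeta^2),\qquad X=y\cdot\nabla_x+v_z\partial_z,\qquad v_z=\zeta-y\cdot\Omega x.$$
Since $Xy=-\zeta\Omega y$, we get $XK=-\zeta|y|^2\cos\psi$ and $X^2K=2\zeta^2|y|^2\cos^2\psi$. Also $\nabla K=(-\zeta\Omega^\top y,0)$, so $|\nabla K|_\theta^2=\zeta^2|y|^2$. Thus
$$Q=\big(2\cos^2\psi-\tfrac12\big)\zeta^2|y|^2,$$
which vanishes identically for $\psi=\pi/3$.

Now $V=U\ge\max\{1,|x|\}$. The function $(s^4+|x|^4+z^2)^{1/4}$ is homogeneous of degree one under $(s,x,z)\mapsto(\lambda s,\lambda x,\lambda^2z)$. Setting $s=1$ gives
$$|\nabla_x^i\partial_z^jV|\le CV^{1-i-2j}\qquad(i+j\le2).$$
We also have $|y|\le C\sqrt K$, $|v_z|\le CV\sqrt K$, $|Xy|\le CK$ and $|Xv_z|\le CVK$. Every term of
$$X^2V=y^\top V_{xx}y+2v_zV_{xz}\cdot y+v_z^2V_{zz}+V_x\cdot Xy+V_z\,Xv_z$$
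is therefore at most $CK$ in absolute value. Moreover $|\nabla V|_\theta^2=|V_x-V_z\Omega x|^2+V_z^2\le C$ and $|\nabla K|_\theta\le K$.

By (3), $|S|\le C(1+K)$. Both $\int e^{-H-\Delta}$ and $\int e^{-H+\Delta}$ are then finite for small $h$. The first is the mass of the shadow density, and the second is proportional to the second moment of its weights. ∎

## E Proof of Proposition 6

The weights lie in $[1,e^b]$, so $w_i^2\le(1+e^b)w_i-e^b$. If $\bar w$ is their mean, then
$$\frac1n\sum_{i=1}^nw_i^2\le(1+e^b)\bar w-e^b\le\frac{(1+e^b)^2}{4e^b}\,\bar w^2=\cosh^2(b/2)\,\bar w^2.$$
This is the classical Kantorovich argument, and it proves the first claim.

Let $\nu_b\propto e^{-\mathcal H_b}$. We have $e^{-\mathcal H_b}\ge e^{-b-H}$ and
$$0\le e^{-\mathcal H_b}-e^{-\mathcal H}\le e^{-b-H}\,\mathbf 1\{\Delta>b-c\}.$$
Hence $\|\nu-\nu_b\|_{L^1}\le2\pi_H(\Delta>b-c)$.

The estimates leading to (10) give $S\le C(1+H)^2$ under (B), whatever the sign of $q_*$. So $\Delta>b-c$ forces $1+H\ge1/(Ch)$, an event of $\pi_H$-probability at most $Ce^{-c'/h}$.

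For a volume-preserving involution $\Psi$, the stationary acceptance rate is $\int\min\{\nu,\nu\circ\Psi\}$, taken over the set where $\Psi$ is defined. Replacing $\nu$ by $\nu_b$ changes this by at most $2\|\nu-\nu_b\|_{L^1}$. Adjoining the Gaussian variable $\eta$ does not change that distance, so the same bound covers the refreshment. ∎
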